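# Variance Bounds for Oscillator Networks with Monotone Couplings and Unequal Disturbances: A Logarithmic Loss with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linearized network of noisy phase oscillators, the variance matrix of the phase differences lies between two multiples of a matrix determined by the cycle space. The multiples are set by the extreme disturbance–damping ratios. We study how far this bound extends to nonlinear couplings whose slopes lie between two positive constants. We prove an extension with an explicit error that is logarithmic in the condition number $\kappa$ of the damping-scaled Laplacian. The error vanishes if the slope bounds coincide or the ratios are equal. Some loss is unavoidable: for a sine coupling continued monotonically and any nontrivial range of ratios, both linear bounds fail by a power of $\log\kappa$ on suitable networks, although every line has small variance. The exponent one of the logarithm is optimal: for each $\alpha<1$ there are fixed ranges of slopes and ratios for which the upper bound fails by a factor $(\log\kappa)^\alpha$.

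## 1. Introduction

Networks of coupled phase oscillators model power grids and consensus protocols. Under persistent disturbances their phase differences fluctuate, and the stationary variances are used to rank the vulnerability of the lines.

Xi, Wang, Cheng, Lin, van Schuppen and Zhang [1] computed the variance matrix $\mathbf Q_y$ of the phase differences in the linearized network. If the disturbance–damping ratios of all nodes lie in $[\underline\beta,\overline\beta]$, they proved [1, Theorem 3.13]

$$\tfrac12\underline\beta\,\widehat{\mathbf Q}\preceq \mathbf Q_y\preceq\tfrac12\overline\beta\,\widehat{\mathbf Q}.\tag{1.1}$$

Here $\widehat{\mathbf Q}$ depends only on the line weights and the cycle space. The constants are independent of the size of the network and of the response times. Linear systems with inertia are treated in [2], and heterogeneous noise is studied by linearization and a large-deviation approximation in [3].

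For monotone nonlinear couplings with *equal* ratios, the stationary law is a log-concave Gibbs measure. The Brascamp–Lieb inequality [4] then gives an upper bound that is just as uniform. With unequal ratios there is in general no formula for the stationary law. Known constraints on nonequilibrium fluctuation spectra [6, 7, 8] involve steady-state quantities such as the dissipation rate. We know of no earlier bound of the type (1.1) for nonlinear couplings with unequal ratios.

This paper treats that case, for couplings with slopes between two positive constants. The contributions are the following.

1. A dimension-free bound on the violation of the fluctuation–dissipation relation at each frequency (Theorem 3.4).
2. An extension of (1.1) with an error logarithmic in the ratio $\kappa$ of the extreme relaxation rates (Theorem 3.5).
3. Networks with a monotonically continued sine coupling and arbitrarily close ratios, in which both sides of (1.1) fail by unbounded factors (Theorem 3.6).
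4. Networks showing that no power of $\log\kappa$ below the first works for all ranges of slopes and ratios (Theorem 3.7).

Several ideas are borrowed. Expressing covariances through the linearized flow goes back to Helffer and Sjöstrand [5]. Separating positive and negative frequencies in a parabolic equation is a device of Kaplan [9]. Our examples follow the pattern of McIntosh's counterexample to the Kato square root property [10]. Schwenninger [11] found a logarithmic bound, sharp in the same sense as ours, for the functional calculus of linear sectorial operators. That two temperatures can generate nonreciprocal interactions is known; see Stahl, Lake and Khemani [12] for spin systems. Nested time scales appear in multi-bath models [13], and one of our building blocks imitates a switched capacitor.

Section 2 collects preliminaries, and Section 3 states the problem and the results. Section 4 describes the examples, Section 5 contains the proofs, and Section 6 concludes.

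## 2. Preliminaries

### 2.1. Notations

We write $\preceq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector and $e_j$ for the unit vectors. Inner products are antilinear in the first argument.

We use *Wielandt's inequality* [14]. If two positive Hermitian forms satisfy $\underline h\,\mathfrak l\preceq\mathfrak m\preceq\overline h\,\mathfrak l$ and $\mathfrak l(z,z')=0$, then

$$|\mathfrak m(z,z')|^2\le\Big(\frac{\overline h-\underline h}{\overline h+\underline h}\Big)^2\mathfrak m(z,z)\,\mathfrak m(z',z').\tag{2.1}$$

### 2.2. Graphs and the Cycle Space

Consider a connected graph with $n$ nodes, incidence matrix $\mathbf C$, positive weights $\mathbf R=\operatorname{diag}(w_e)$ and Laplacian $\mathbf L=\mathbf{CRC}^\top$. Put

$$\widehat{\mathbf Q}=\mathbf C^\top\mathbf L^\dagger\mathbf C=\mathbf R^{-1/2}\Big(\mathbf I-\sum_i\mathbf X_i\mathbf X_i^\top\Big)\mathbf R^{-1/2},$$

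where the $\mathbf X_i$ form an orthonormal basis of $\ker\mathbf{CR}^{1/2}$. The entry $\widehat Q_{ee}$ is the effective resistance across line $e$. It is at most $1/w_e$, with equality for a *single line*, meaning a line that lies in no cycle.

For positive response times $\mathbf D=\operatorname{diag}(d_i)$, let $0<\lambda_2\le\dots\le\lambda_n$ be the nonzero eigenvalues of $\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$. Let $\mathbf\Lambda$ be their diagonal matrix and $\mathbf U_2$ the matrix of their orthonormal eigenvectors. The *condition number* is $\kappa=\lambda_n/\lambda_2$.

### 2.3. The Stationary Solution

Let $v$ be a two-sided standard Brownian motion. Consider

$$dx=-\nabla V(x)\,dt+\Sigma^{1/2}dv,\qquad\Sigma\succeq0,\tag{2.2}$$

where $\nabla V(0)=0$ and $\nabla^2V$ is bounded, Lipschitz and $\succeq c\mathbf I$ with $c>0$. Solutions driven by the same noise approach each other at rate $c$. This and Itô's formula give the following standard facts.

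- **(S1)** There is a unique stationary solution. Its moments are bounded in terms of $c$, $\|\Sigma\|$ and the dimension. Covariances of Lipschitz observables decay exponentially.
- **(S2)** If $\nabla V$ converges pointwise with uniform Hessian bounds and $\Sigma$ converges, then the stationary solution converges in every $L^p$, $p<\infty$.
- **(S3)** Let $\partial_tJ(t,s)=-\nabla^2V(x(t))J(t,s)$ with $J(s,s)=\mathbf I$. Then $\|J(t,s)\|\le e^{-c(t-s)}$ for $t\ge s$. The Malliavin derivative of the stationary solution is $\mathcal D_sx(t)=J(t,s)\Sigma^{1/2}1_{s<t}$.

The last formula is classical for a finite starting time [15], and it passes to the limit because $\mathcal D$ is closed.

We also use the chaos expansion [15]. A centered square-integrable functional is $F=\sum_{k\ge1}I_k(f_k)$ with symmetric kernels, and $\mathbb E|F|^2=\sum k!\|f_k\|^2$. If $F$ is Malliavin differentiable, then $\mathcal D_sF=\sum kI_{k-1}(f_k(s,\cdot))$.

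## 3. Problem Formulation and the Main Results

The deviations $\delta\in\mathbb R^n$ from a synchronous state obey

$$\mathbf D\,d\delta=-\mathbf{CR}\,H(\mathbf C^\top\delta)\,dt+\mathbf B\,dv,\qquad y=\mathbf C^\top\delta,\tag{3.1}$$

where $\mathbf B=\operatorname{diag}(b_i)$ and $H(y)=(H_e(y_e))_e$.

**Assumption 3.1.**

1. Each $H_e$ is $C^2$ with bounded second derivative, $H_e(0)=0$, and $0<\underline h\le H_e'\le\overline h$.
2. The ratios satisfy $0<\underline\beta\le b_i^2/d_i\le\overline\beta$.

**Remark 3.2.** The linear system of [1] is the case $H_e(y)=y$. The sinusoidal network with synchronous phase differences $\vartheta_e$ has

$$H_e(y)=\frac{\sin(\vartheta_e+y)-\sin\vartheta_e}{\cos\vartheta_e}.$$

Fix $\gamma$ with $\max_e|\vartheta_e|<\gamma<\pi/2$. Keep this function where $|\vartheta_e+y|\le\gamma$ and continue it so that Assumption 3.1 holds. The resulting system coincides with the sinusoidal one until a phase difference first leaves $[-\gamma,\gamma]$. Our results concern such continued systems, which have no phase slips.

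In the coordinates $x=\mathbf U_2^\top\mathbf D^{1/2}\delta$, system (3.1) takes the form (2.2) with

$$\underline h\mathbf\Lambda\preceq\nabla^2V\preceq\overline h\mathbf\Lambda,\qquad\underline\beta\mathbf I\preceq\Sigma\preceq\overline\beta\mathbf I.\tag{3.2}$$

Hence $y$ has a unique stationary law. Denote its variance matrix by $\mathbf Q_y=(Q_{ee'})$.

**Problem 3.3.** Under Assumption 3.1, determine how far $\mathbf Q_y$ can depart from $\widehat{\mathbf Q}$.

Fix a real vector $u$ and let $Y=u^\top y$. Then $Y=a^\top x$ with $a=\mathbf U_2^\top\mathbf D^{-1/2}\mathbf Cu$, and $a^\top\mathbf\Lambda^{-1}a=u^\top\widehat{\mathbf Q}u$. The spectral density and the susceptibility of $Y$ are

$$S(\nu)=\int_{\mathbb R}e^{i\nu t}\operatorname{Cov}(Y(t),Y(0))\,dt,\qquad\chi(\nu)=\int_0^\infty e^{i\nu t}a^\top\mathbb EJ(t,0)\,a\,dt.$$

Nonlinearity and heterogeneity enter the error through one number,

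$$\theta=\eta\,\Big(1-\frac{\underline\beta}{\overline\beta}\Big),\qquad\eta=\frac{(\overline h-\underline h)^2}{4(\overline h+\underline h)\sqrt{\underline h\,\overline h}}.$$

**Theorem 3.4.** *Under Assumption 3.1, for every $\nu>0$,*

$$\underline\beta\operatorname{Im}\chi(\nu)-\theta\overline\beta\operatorname{Re}\chi(\nu)\le\nu S(\nu)\le\overline\beta\operatorname{Im}\chi(\nu)+\theta\overline\beta\operatorname{Re}\chi(\nu).$$

For equal ratios this is the fluctuation–dissipation theorem. Integration over frequency gives the variance bound.

**Theorem 3.5.** *Under Assumption 3.1,*

$$\frac12\Big(\frac{\underline\beta}{\overline h}-\Delta\frac{\overline\beta}{\underline h}\Big)\widehat{\mathbf Q}\preceq\mathbf Q_y\preceq\frac{\overline\beta}{2\underline h}(1+\Delta)\widehat{\mathbf Q},\qquad\Delta=\theta\Big(2+\frac2\pi\log\Big(1+\frac\kappa\theta\Big)\Big),$$

*where $\Delta=0$ if $\theta=0$.*

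For $\underline h=\overline h=1$ this is (1.1). For $\underline\beta=\overline\beta$ the upper bound is the Brascamp–Lieb bound for linear observables. The proofs use only (3.2), so both theorems hold for any potential and any constant noise covariance that satisfy it.

The dependence on $\kappa$ cannot be removed on either side.

**Theorem 3.6.** *Let $H$ be odd, satisfy Assumption 3.1(1), and equal $\sin$ near $0$. Let $0<\underline\beta<\overline\beta$ and $\varepsilon>0$. There is $\alpha>0$ such that, for every sufficiently large $\overline\kappa$, there are two networks with the following properties.*

1. *All lines have coupling $H$, all ratios lie in $[\underline\beta,\overline\beta]$, and $n,\kappa\le\overline\kappa$.*
2. *All diagonal entries of $\mathbf Q_y$ and $\widehat{\mathbf Q}$ are at most $\varepsilon$.*
3. *The first network has a single line with $Q_{ee}\ge(\log\overline\kappa)^\alpha\widehat Q_{ee}$. The second has a single line with $Q_{ee}\le(\log\overline\kappa)^{-\alpha}\widehat Q_{ee}$.*

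If all ratios in the first network are raised to $\overline\beta$, Theorem 3.5 gives $Q_{ee}\le\overline\beta\widehat Q_{ee}/(2\underline h)$. Thus *lowering* some disturbances by at most one percent can multiply the variance of a line by an arbitrarily large factor.

**Theorem 3.7.** *For every $\alpha<1$ there are constants $\underline h,\overline h,\underline\beta,\overline\beta$ with the following property. For every sufficiently large $\overline\kappa$, some network satisfying Assumption 3.1 has $n,\kappa\le\overline\kappa$ and a single line with*

$$Q_{ee}\ge(\log\overline\kappa)^\alpha\,\widehat Q_{ee}.$$

Hence the logarithm in the upper bound of Theorem 3.5 cannot be replaced by a fixed smaller power of it, whatever prefactor depending on the four constants is allowed.

## 4. Case study

The loss is small in moderate networks. For $\underline h=0.85$, $\overline h=1$ and $\kappa\le10^6$, Theorem 3.5 gives $\Delta<0.05$ for all ratios. Large losses need many time scales, and we obtain them by iterating a small building block.

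**Definition 4.1.** A *cell* is a connected network satisfying Assumption 3.1 in which $r\ge2$ nodes are designated as terminals. The other nodes are interior, and only they carry values $d_i,b_i$. Let $\Phi(p,x)=\mathbf{CR}H(\mathbf C^\top(p,x))$, where $p$ and $x$ are the terminal and interior phases.

Pin the terminals at $0$. Let $x^0(t)$ be the stationary interior process and $L(t)=\nabla\Phi(0,x^0(t))$, which is a weighted Laplacian. Let $\zeta=Z(t)p$ be the bounded solution of

$$\mathbf D\dot\zeta=-\big(L(t)(p,\zeta)\big)_{\rm int}.$$

Put $A(t)p=\big(L(t)(p,Z(t)p)\big)_{\rm ter}$. The *response matrix* is $A=\mathbb EA(t)$. The cell is *balanced* if $\mathbb E\,\Phi_{\rm ter}(0,x^0(t))=0$.

By (S3), $Z(t)$ and $A(t)$ are bounded deterministically. Also $Z(t)\mathbf 1=\mathbf 1$ and $A(t)\mathbf 1=0$. Stationarity gives $\mathbb E\dot\zeta=0$ and $\mathbb E\,\zeta^\top\mathbf D\dot\zeta=0$. Therefore, for any deterministic interior vector $\phi$,

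$$p^\top Ap'=\mathbb E\,(p,\phi)^\top L(t)(p',Zp'),\qquad p^\top Ap=\mathbb E\,(p,Zp)^\top L(t)(p,Zp).\tag{4.1}$$

So $A$ has zero row and column sums, and $p^\top Ap>0$ for nonconstant $p$. It need not be symmetric.

**Definition 4.2.** Let $G$ be a square matrix with $G+G^\top\succ0$. Let $g_j$ be the unique vector with

$$g_j(i)=0\ \ (i<j),\qquad g_j(j)=1,\qquad(Gg_j)(i)=0\ \ (i>j).$$

The *pivots* are $c_j=(Gg_j)(j)=g_j^\top Gg_j>0$. Put $\Gamma(G)=\sum_jg_jg_j^\top/c_j$. The *gain* of an $r\times r$ matrix $A$ with the properties listed after (4.1) is

$$\rho(A)=\Gamma(A+e_re_r^\top)_{rr}.$$

The gain is continuous in $A$. For symmetric $A$ it equals $1$, since $\Gamma(G)=G^{-1}$ for symmetric $G$.

**Example 4.3.** *Case 1.* Let

$$A_s=\begin{pmatrix}2&-1+s&-1-s\\-1-s&2&-1+s\\-1+s&-1-s&2\end{pmatrix}.$$

*Case 2.* Let $(A^\circ p)_j=p_j-p_{j-1}$, with indices modulo $r\ge3$.

Direct substitution gives the following data for $A+e_re_r^\top$.

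| Case | $j$ | $g_j$ | $c_j$ |
|---|---|---|---|
| 1 | $1$ | $\big(1,\frac{4+s+s^2}{5+s^2},\frac{3+s^2}{5+s^2}\big)$ | $\frac{3+s^2}{5+s^2}$ |
| 1 | $2$ | $\big(0,1,\frac{1+s}3\big)$ | $\frac{5+s^2}3$ |
| 1 | $3$ | $e_3$ | $3$ |
| 2 | $1$ | $e_1+\dots+e_{r-1}+\frac12e_r$ | $\frac12$ |
| 2 | $1<j<r$ | $e_j+\dots+e_{r-1}+\frac12e_r$ | $1$ |
| 2 | $r$ | $e_r$ | $2$ |

Summing $g_j(r)^2/c_j$ gives

$$\rho(A_s)=1+\frac{2s(1+s)}{15+3s^2},\qquad\rho(A^\circ)=\frac{r+2}4.\tag{4.2}$$

Cells can produce both kinds of response.

**Proposition 4.4.**

1. *Let $H,\underline\beta,\overline\beta$ be as in Theorem 3.6. For all small $\epsilon>0$ there is a balanced cell with coupling $H$, weights $1/\epsilon$ and ratios in $[\underline\beta,\overline\beta]$ whose response is a positive multiple of $A_s$, with $0<|s|<1$. Either sign of $s$ can be chosen. With the terminals pinned, all lines have variance $O(\epsilon)$.*
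2. *For every $r\ge3$, the matrix $A^\circ$ is a limit of positive multiples of response matrices of balanced cells.*

Gains multiply under iteration.

**Proposition 4.5.** *Fix a balanced cell with $r$ terminals, and let $\rho$ be the gain of a positive multiple $A_*$ of its response. Fix $\beta>0$ and a coupling $H_0$ as in Assumption 3.1 with $H_0'(0)=1$. For every $k\ge1$ there is a network made of copies of the cell and one single line $e$ with coupling $H_0$, whose non-interior nodes have ratio $\beta$, such that*

$$n,\kappa\le\exp(Ckr^k),\qquad\tfrac18\beta\rho^k\le Q_{ee}/\widehat Q_{ee}\le2\beta\rho^k.$$

*Here $C$ is independent of $k$. As $k\to\infty$, both $Q_{ee}$ and $\widehat Q_{ee}$ tend to $0$, and the variances of the other lines tend uniformly to their values in the pinned cell.*

## 5. The Proofs

### Proof of Theorem 3.4

Let $\mathcal H$ be the space of square-integrable $\mathbb C^{n-1}$-valued functionals of the noise. Time shifts form a unitary group $U_s=e^{is\Omega}$ on $\mathcal H$, with $U_sx(t)=x(t+s)$. The self-adjoint generator $\Omega$ commutes with constant matrices and annihilates constant vectors. Put

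$$\Omega_\nu=\nu+\Omega,\qquad M=\nabla^2V(x(0)),\qquad z_\nu=\int_0^\infty e^{i\nu t}J(t,0)^\top a\,dt.$$

Then $e^{i\nu s}U_sz_\nu=\int_s^\infty e^{i\nu t}J(t,s)^\top a\,dt$. Differentiating at $s=0$ shows that $z_\nu$ lies in the domain of $\Omega$ and

$$(M-i\Omega_\nu)z_\nu=a,\qquad\chi(\nu)=\langle a,z_\nu\rangle.\tag{5.1}$$

**Step 1: a formula for the spectrum.** We claim that

$$\nu S(\nu)=\langle z_\nu,\Sigma\,\Omega_\nu z_\nu\rangle,\qquad S(\nu)\le\langle z_\nu,\Sigma z_\nu\rangle.\tag{5.2}$$

Take $\varphi\in C_c^\infty(\mathbb R)$ and set

$$f(t)=\int\varphi(\nu)e^{i\nu t}d\nu,\qquad F=\int f(t)\,(Y(t)-\mathbb EY)\,dt=\sum_{k\ge1}I_k(f_k).$$

Let $\hat f_k$ be the unitary Fourier transform of $f_k$. Computing $\mathbb E[\overline F\,U_sF]$ in two ways gives

$$2\pi\int|\varphi|^2S\,e^{-i\nu s}d\nu=\sum_kk!\int|\hat f_k(\omega)|^2e^{-is(\omega_1+\dots+\omega_k)}d\omega.$$

So the measure $2\pi|\varphi|^2S\,d\nu$ is the image of $\sum_kk!|\hat f_k|^2d\omega$ under summation of the frequencies.

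By (S3),

$$\Psi(s):=\mathcal D_sF=\Sigma^{1/2}\int_s^\infty f(t)J(t,s)^\top a\,dt=\Sigma^{1/2}U_s\int\varphi(\nu)e^{i\nu s}z_\nu\,d\nu.$$

The middle expression shows that $\Psi\in H^1(\mathbb R;\mathcal H)$. Hence the following series converges absolutely, and the symmetry of the kernels gives

$$\int\langle\Psi,-i\Psi'\rangle\,ds=\sum_kk\,k!\int\omega_1|\hat f_k|^2d\omega=2\pi\int|\varphi|^2\,\nu S\,d\nu.$$

Since $U_s$ is unitary, Plancherel's theorem evaluates the left side as $2\pi\int|\varphi|^2\langle z_\nu,\Sigma\Omega_\nu z_\nu\rangle d\nu$. Both sides of the identity in (5.2) are continuous in $\nu$, by (S1) and (5.1). As $\varphi$ is arbitrary, the identity follows. The inequality follows in the same way from $\mathbb E|F|^2\le\int\|\Psi\|^2ds$.

**Step 2: negative frequencies.** Fix $\nu>0$. Split $z_\nu=z_++z_-$ according to the spectral subspaces $\Omega_\nu\ge0$ and $\Omega_\nu<0$. Put

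$$p_\pm=\langle z_\pm,|\Omega_\nu|z_\pm\rangle,\qquad m_\pm=\langle z_\pm,Mz_\pm\rangle.$$

The constant vector $a$ lies in the positive subspace. Pairing (5.1) with $z_-$, and then with $z_\nu$, therefore gives

$$\langle z_-,Mz_+\rangle=-m_--ip_-,\qquad\operatorname{Im}\chi=p_+-p_-,\qquad\operatorname{Re}\chi=\langle z_\nu,Mz_\nu\rangle=m_+-m_-.$$

Also $\langle z_-,\mathbf\Lambda z_+\rangle=0$. Put $k_0=(\overline h-\underline h)/(\overline h+\underline h)$. By (2.1) and maximization over $m_-$,

$$p_-^2\le k_0^2\,m_-(m_-+\operatorname{Re}\chi)-m_-^2\le\frac{k_0^4}{4(1-k_0^2)}(\operatorname{Re}\chi)^2=\eta^2(\operatorname{Re}\chi)^2.$$

Finally, $\Sigma$ commutes with $\Omega_\nu$, so (5.2) gives

$$\underline\beta p_+-\overline\beta p_-\le\nu S\le\overline\beta p_+-\underline\beta p_-.$$

Substitute $p_+=\operatorname{Im}\chi+p_-$ and use $p_-\le\eta\operatorname{Re}\chi$. ∎

### Proof of Theorem 3.5

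Put $q=u^\top\widehat{\mathbf Q}u/\underline h$ and $\mu=\underline h\lambda_2$. By (5.1) and the Cauchy–Schwarz inequality,

$$\langle z_\nu,\underline h\mathbf\Lambda z_\nu\rangle\le\operatorname{Re}\chi\le\big(q\,\langle z_\nu,\underline h\mathbf\Lambda z_\nu\rangle\big)^{1/2}.$$

Thus $0\le\operatorname{Re}\chi\le q$ and $\|z_\nu\|^2\le q/\mu$.

Pairing (5.1) at $\nu=0$ with the constant vector $\mathbf\Lambda^{-1}a$ gives

$$u^\top\widehat{\mathbf Q}u=\langle\mathbf\Lambda^{-1}a,Mz_0\rangle\le\big(\overline h\,u^\top\widehat{\mathbf Q}u\,\chi(0)\big)^{1/2}.$$

Hence

$$u^\top\widehat{\mathbf Q}u/\overline h\le\chi(0)\le q.\tag{5.3}$$

The real vector $z^*=\int_{-\infty}^0J(0,t)a\,dt$ solves $(M+i\Omega)z^*=a$, so likewise $\|z^*\|^2\le q/\mu$. Equation (5.1) gives $\chi(\nu)=\langle z^*,a\rangle+i\nu\langle z^*,z_\nu\rangle$. Together with (5.2), this yields

$$|\operatorname{Im}\chi(\nu)|\le\nu q/\mu,\qquad0\le S(\nu)\le\overline\beta q/\mu.\tag{5.4}$$

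Fourier inversion and the Dirichlet integral give

$$\operatorname{Var}Y=\frac1\pi\int_0^\infty S\,d\nu,\qquad\chi(0)=\frac2\pi\int_0^\infty\frac{\operatorname{Im}\chi}\nu\,d\nu,\qquad\int_0^\infty\operatorname{Re}\chi\,d\nu=\frac\pi2|a|^2\le\frac\pi2\kappa\mu q.$$

If $\theta=0$, the result now follows from Theorem 3.4 and (5.3).

Otherwise let $\nu_0=\pi\theta\mu/2$. Since $0\le\operatorname{Re}\chi\le q$ and $1/\nu$ decreases, the last integral bound implies

$$\int_{\nu_0}^\infty\frac{\operatorname{Re}\chi}\nu\,d\nu\le q\log\Big(1+\frac\kappa\theta\Big).$$

Use (5.4) below $\nu_0$ and Theorem 3.4 above it. This gives

$$\tfrac12\underline\beta\chi(0)-\tfrac12\overline\beta q\Delta\le\operatorname{Var}Y\le\tfrac12\overline\beta\chi(0)+\tfrac12\overline\beta q\Delta.$$

Apply (5.3). ∎

Proposition 4.5 rests on two lemmas. The first identifies $\Gamma$ as a variance matrix under separated response times.

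**Lemma 5.1.** *Let $\mathsf A$ be indexed by $0,\dots,n_0$ and have zero row and column sums. Let $G$ arise from it by deleting row and column $0$. Suppose that $K\ge2$, $n_0\le K$, $\|G\|\le K$ and $G+G^\top\succeq K^{-1}\mathbf I$. Put $\mathsf D=\operatorname{diag}(\sigma^{n_0},\dots,\sigma,1)$ with $\sigma=K^{C_0}$, where $C_0$ is a sufficiently large absolute constant. For any $\tau>0$, consider*

$$\tau\mathsf D\,dP^0=-\mathsf AP^0dt+(\beta\tau\mathsf D)^{1/2}dv.\tag{5.5}$$

*The stationary variance matrix of $X=(P^0_i-P^0_0)_{i\ge1}$ lies between $\frac14\beta\,\Gamma(G)$ and $\beta\,\Gamma(G)$.*

*Proof.* Rescale time so that $\tau=1$. Let $\mathsf H=[g_1,\dots,g_{n_0}]$ and $\mathsf c=\operatorname{diag}(c_j)$. Then $\mathsf H$ is unit lower triangular, and $G\mathsf H=\mathsf U\mathsf c$ with $\mathsf U$ unit upper triangular.

Principal submatrices of $G$ have inverses of norm at most $2K$, so $\|\mathsf H\|\le K^C$ with $C$ absolute. The matrix $\mathsf U^{-\top}$ plays the role of $\mathsf H$ for $G^\top$, so $\|\mathsf U^{-1}\|\le K^C$ too.

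Write $O$ for any matrix of norm at most $K^C\sigma^{-1/2}$, and $\mathsf D_1$ for $\mathsf D$ without index $0$. Triangularity gives

$$\mathsf U^{-1}\mathsf D_1^{1/2}=\mathsf D_1^{1/2}(\mathbf I+O),\qquad\mathsf D_1^{1/2}\mathsf H=(\mathbf I+O)\mathsf D_1^{1/2}.$$

The process $X$ has drift $-\mathsf WGX$ and noise covariance $\beta\mathsf W$, where

$$\mathsf W=\mathsf D_1^{-1}+\sigma^{-n_0}\mathbf 1\mathbf 1^\top=\mathsf D_1^{-1/2}(\mathbf I+O)\mathsf D_1^{-1/2}.$$

Put $X=\mathsf HX'$ and multiply the equation by $\mathsf U^{-1}\mathsf W^{-1}$. For a standard Brownian motion $v'$ we obtain

$$\mathsf D_1^{1/2}(\mathbf I+O)\mathsf D_1^{1/2}dX'=-\mathsf cX'dt+\sqrt\beta\,\mathsf D_1^{1/2}(\mathbf I+O)\,dv'.$$

Since $\|\nu(\mathsf c\mathsf D_1^{-1}+i\nu)^{-1}\|\le1$, the transfer function of this system is

$$\sqrt\beta\,\mathsf D_1^{-1/2}(\mathsf c\mathsf D_1^{-1}+i\nu)^{-1}(\mathbf I+O),$$

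uniformly in $\nu$. Without the last factor, the variance of $X'$ would be $\frac12\beta\mathsf c^{-1}$. For large $C_0$, that factor changes the spectral density by at most a factor $2$ in the semidefinite order. Finally, $\Gamma(G)=\mathsf H\mathsf c^{-1}\mathsf H^\top$. ∎

The second lemma realizes (5.5) by a network of the form (3.1). Fix $\beta$ and a finite list of balanced cells. A *skeleton of size $K\ge2$* consists of:

- at most $K$ nodes, with a diagonal matrix $\mathbf I\preceq\mathsf D\preceq K\mathbf I$;
- at most $K$ placements of listed cells, each with its terminals at distinct skeleton nodes, which together connect all these nodes;
- a multiplicity $s_c\in[1/K,K]$ for each placement $c$.

Put $\mathsf A=\sum_cs_cA_c$, where $A_c$ is the response of placement $c$. For an integer $\tau\ge1$, let $N=\tau^2$ and install $\lceil Ns_c\rceil$ copies of each placement. Give the skeleton nodes response times $N\tau\mathsf D$ and ratio $\beta$.

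**Lemma 5.2.** *This network has $n\le K^CN$ and $\kappa\le K^C\tau$. Drive (5.5) by the noise of the skeleton nodes. In the stationary state, for skeleton nodes $i,i'$,*

$$\mathbb E\big|\sqrt N(\delta_i-\delta_{i'})-(P^0_i-P^0_{i'})\big|^2\le K^C/\tau.$$

*In each copy, the phase differences are within $K^C/N$ in mean square of those of the pinned cell. The constant $C$ depends only on the list and on $\beta$.*

*Proof.* **The spectrum.** The bound on $n$ is clear, and $\lambda_n\le2\max_i\mathbf L_{ii}/d_i\le K^C$.

Let $\delta$ vanish at one skeleton node, and let $p$ be its skeleton part. The form $\delta^\top\mathbf L\delta$ dominates a constant times the sum, over all copies, of the squared oscillation of $\delta$ on the copy. By connectedness it is at least $K^{-C}N|p|^2$. Each interior value differs from a terminal value by at most the oscillation on its copy. Hence $\delta^\top\mathbf D\delta\le K^C\tau\,\delta^\top\mathbf L\delta$, which gives $\lambda_2\ge K^{-C}/\tau$.

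**An approximate solution.** Index the copies by $j$. Let $x_j^0,Z_j,A_j(t)$ be as in Definition 4.1, driven by the interior noise of copy $j$. These are independent for different copies. Put

$$\xi=N^{-1/2}\sum_j\Phi^j_{\rm ter}(0,x_j^0),\qquad\Xi=N^{-1/2}\sum_jA_j(t)-\sqrt N\,\mathsf A.$$

Since the cells are balanced, $\xi$ is centered. Independence and (S1) give

$$\mathbb E|\xi|^4+\mathbb E\|\Xi\|^4\le K^C,\qquad\|\mathbb E\,\xi(t)\xi(0)^\top\|\le K^Ce^{-|t|/C}.$$

Moreover $\Xi\mathbf 1=0$.

Let $P$ solve (5.5) with the additional term $-\xi\,dt$ on the right, and be stationary modulo constants. Write $|P|_*$ for the distance of $P$ from the constant vectors. By (4.1) and connectedness, $p^\top\mathsf Ap\ge K^{-C}|p|_*^2$. So the semigroup of (5.5), taken modulo constants, has norm at most $K^Ce^{-t/(K^C\tau)}$. Variation of constants and the bounds on $\xi$ give

$$\mathbb E|P-P^0|_*^2\le K^C/\tau,\qquad\mathbb E|P|_*^4\le K^C.\tag{5.6}$$

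Define $\tilde\delta$ to be $P/\sqrt N$ on the skeleton and $x_j^0+Z_jP/\sqrt N$ on the interior of copy $j$. Here $Z_j$ acts on the terminal coordinates of that copy. Expand $\Phi^j$ at $(0,x_j^0)$. Since the $H_e''$ are bounded and $Z_j\mathbf 1=\mathbf 1$, the remainder is $O(|P|_*^2/N)$. Thus $\tilde\delta$ solves (3.1) up to the following residuals:

$$\text{skeleton:}\quad\big(\Xi P+O(K^C|P|_*^2)\big)dt,$$

$$\text{interior of copy }j:\quad N^{-1/2}\mathbf D_jZ_j\,dP+O(|P|_*^2/N)\,dt,$$

where $\mathbf D_j$ holds the interior response times of the copy.

The drift of $P$ has mean square at most $K^C/\tau^2$, and its quadratic variation has rate at most $K^C/\tau$. There are at most $K^CN$ copies. In the norm given by $\mathbf D^{-1}$, the total residual therefore has a drift of mean square at most

$$K^C\big((N\tau)^{-1}+\tau^{-2}+N^{-1}\big)\le3K^C/\tau^2,$$

and a quadratic variation of rate at most $K^C/\tau$.

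**The error.** Let $W=\mathbb E\min_c|\mathbf D^{1/2}(\delta-\tilde\delta-c\mathbf 1)|^2$, which is finite and constant in time. The force in (3.1) is strongly monotone modulo constants, with rate $\underline h\lambda_2$ in this norm. Itô's formula gives

$$0\le-2\underline h\lambda_2W+K^C(\sqrt W+1)/\tau.$$

Hence $W\le K^C$, after enlarging $C$.

Skeleton nodes have weight at least $N\tau$ in $W$. Together with (5.6), this proves the displayed estimate of the lemma. The last claim follows because each placement has at least $N/K$ exchangeable copies. ∎

### Proof of Proposition 4.5

Start with nodes $0$ and $1$ joined by a line of unit weight and coupling $H_0$. This is a balanced cell without interior nodes, and we give it multiplicity one. Deleting node $0$ leaves the matrix $G^{(0)}=(1)$.

Given $G^{(k)}$ with pivots $c_i$, insert $r-1$ new nodes immediately before each node $i\ge1$. Together with $i$ they form *block $i$*. Place the cell on this block, with node $i$ as terminal $r$ and with the multiplicity that makes its response $c_iA_*$. In lexicographic order,

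$$G^{(k+1)}=G^{(k)}\otimes e_re_r^\top+\operatorname{diag}(c_i)\otimes A_*.$$

Let $g_j^*,c_j^*$ belong to $A_*+e_re_r^\top$. Consider the vector that is zero on the blocks before $i$, equals $g_j^*$ on block $i$, and has the constant value $g_j^*(r)g_i(i')$ on each block $i'>i$. Its restriction to the old nodes is $g_j^*(r)g_i$.

Its image under $G^{(k+1)}$ vanishes on the blocks after $i$, because $A_*\mathbf 1=0$. On block $i$ the image is $c_i(A_*+e_re_r^\top)g_j^*$. So this vector is $g_{(i,j)}$, and its pivot is $c_ic_j^*$.

Consequently the restriction of $\Gamma(G^{(k+1)})$ to the old nodes is

$$\sum_{i,j}\frac{g_j^*(r)^2}{c_j^*}\,\frac{g_ig_i^\top}{c_i}=\rho\,\Gamma(G^{(k)}).$$

By induction, the diagonal entry of $\Gamma(G^{(k)})$ at the original node $1$ is $\rho^k$.

After $k$ steps there are $r^k+1$ nodes, and all multiplicities lie in $[C^{-k},C^k]$. By connectedness, Lemma 5.1 applies with a parameter $e^{O(k)}$. With the matrix $\mathsf D$ from that lemma, the skeleton has size $K=\exp(C_1kr^k)$ for a constant $C_1$.

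Apply Lemma 5.2 with $\tau=\lceil K^{C_2}\rceil$, where $C_2$ is a large constant. The error $K^C/\tau$ is then an arbitrarily small fraction of $\beta\rho^k$. The $N$ copies of the initial line merge into one line $e$ of weight $N$. It is the only line at node $0$, so $\widehat Q_{ee}=1/N$. The two lemmas now give all the assertions. ∎

### Proof of Proposition 4.4(1)

Take a path of three interior nodes, and join interior node $i$ to terminal $i$. Give all five lines the coupling $H$. Let all weights and response times be $1/\epsilon$. Give the interior nodes the ratios

$$2(T+T')=\overline\beta,\qquad2T,\qquad2(T-T')=\underline\beta.$$

The cell is balanced because $H$ is odd. We show that its response is not symmetric for small $\epsilon$.

**Reduction to a Gaussian integral.** By (S2), $x^0/\sqrt\epsilon$ converges in every $L^p$ to the Ornstein–Uhlenbeck process $x$ with drift $-L_0x$ and noise covariance $2\operatorname{diag}(T+T',T,T-T')$. Here $L_0$ is the identity plus the Laplacian of the path. In particular, the line variances are $O(\epsilon)$. Also $\epsilon A$ tends to the symmetric response of the linear cell with unit weights.

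The two vectors

$$\phi_1=\big((2,-1,0),(1,0,0)\big),\qquad\phi_2=\big((0,-1,2),(0,0,1)\big)$$

are harmonic at the interior nodes for unit weights. Let $p_1,p_2$ be their terminal parts, and put $F_i(t)=(\epsilon L(t)\phi_i)_{\rm int}$. By (4.1) and variation of constants,

$$\epsilon\,p_1^\top Ap_2=\mathbb E\,\phi_1^\top\epsilon L(0)\phi_2-\int_0^\infty\mathbb E\,F_1(t)^\top J(t,0)F_2(0)\,dt,$$

where $J$ is the linearized flow of the pinned cell. The same formula holds with the indices exchanged, and its first term is symmetric.

We have $H'(y)=1-y^2/2+o(y^2)$ and $|H'(y)-1|\le Cy^2$. Hence $F_i/\epsilon\to-\frac12\nabla\pi_i(x)$ in $L^2$, where

$$\pi_1=\tfrac13\big((x_1-x_2)^3-x_1^3+x_2^3\big)=x_1x_2(x_2-x_1),\qquad\pi_2=x_3x_2(x_2-x_3).$$

It suffices to prove $\mathcal B(\pi_1,\pi_2)\ne\mathcal B(\pi_2,\pi_1)$ for

$$\mathcal B(f,g)=\int_0^\infty\mathbb E\,\nabla f(x(t))^\top e^{-L_0t}\nabla g(x(0))\,dt.$$

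For cubic forms, conditioning on $x(0)$ gives

$$\mathcal B(f,g)=(\mathbb E\nabla f)^\top L_0^{-1}\mathbb E\nabla g+\mathcal C(\tilde f,g),$$

where

$$\tilde f(x)=\int_0^\infty f(e^{-L_0t}x)\,dt,\qquad\mathcal C(f,g)=\sum_i\operatorname{Cov}(\partial_if,\partial_ig).$$

The first term is again symmetric.

**Evaluation.** Write $x=(u+v+w,\ u-2w,\ u-v+w)$. The scalar modes $u,v,w$ have rates $1,2,4$. Their variances are $T/3,\ T/4,\ T/24$, and

$$\mathbb E\,uv=2T'/9,\qquad\mathbb E\,vw=T'/18,\qquad\mathbb E\,uw=0.$$

In these coordinates $\nabla f\cdot\nabla g=f_ug_u/3+f_vg_v/2+f_wg_w/6$. Consider forms

$$f=a_1u^2w+a_2uw^2+a_3w^3+a_4uv^2+a_5v^2w,\qquad g=b_1u^2v+b_2uvw+b_3vw^2.$$

Wick's formula gives

$$\mathcal C(f,g)=\frac{TT'}{648}\Big[b_1(16a_1+144a_4)+b_2(20a_1+5a_2+18a_4+18a_5)+b_3(4a_2+3a_3+9a_5)\Big].$$

We have $\pi_1=-f-g$ and $\pi_2=-f+g$ for the coefficients

$$a=(3,-3,-6,1,-2),\qquad b=(1,2,-8).$$

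The coefficients of $\tilde f$ and $\tilde g$ arise by dividing each monomial by its total rate:

$$\tilde a=\big(\tfrac12,-\tfrac13,-\tfrac12,\tfrac15,-\tfrac14\big),\qquad\tilde b=\big(\tfrac14,\tfrac27,-\tfrac45\big).$$

Therefore

$$\mathcal B(\pi_1,\pi_2)-\mathcal B(\pi_2,\pi_1)=2\big(\mathcal C(f,\tilde g)-\mathcal C(\tilde f,g)\big)=\frac{TT'}{324}\Big(\frac{3294}{35}-\frac{277}3\Big)=\frac{187\,TT'}{34020}\ne0.$$

**Symmetrization.** Take three copies of this cell on the same terminals, rotated cyclically. Responses add, so the total is circulant with zero row sums. It is therefore a positive multiple of some $A_s$.

A skew $3\times3$ matrix with zero row sums is invariant under cyclic rotation, so $s\ne0$. Since $\epsilon A$ has a nonzero symmetric limit, $s\to0$ as $\epsilon\to0$. Exchanging two terminals reverses the sign of $s$. ∎

### Proof of Proposition 4.4(2)

We first allow zero slopes and one noiseless node, and remove these degeneracies at the end.

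Take two interior nodes $x,z$ with unit response times, $b_x^2=2$ and $b_z=0$. Install the following lines of unit weight:

- a linear line from $x$ to terminal $r$;
- a line from $x$ to $z$ with smooth coupling $\psi$, where $0\le\psi'\le1$, $\psi''$ is bounded, $\psi=0$ on $(-\infty,M_0]$ and $\psi>0$ beyond the threshold $M_0>0$;
- a line from $z$ to each terminal $j$, whose coupling vanishes at $0$ and has slope $h_j\ge0$, where $\sum_jh_j\equiv1$.

With the terminals pinned, the dynamics do not depend on the $h_j$:

$$dx=-(x+\psi(x-z))\,dt+\sqrt2\,dv,\qquad\dot z=-z+\psi(x-z).$$

The potential is strongly convex, so the response is still defined. The linearized equations are

$$\dot\zeta_x=p_r-\zeta_x-\psi'\cdot(\zeta_x-\zeta_z),\qquad\dot\zeta_z=\sum_jh_j(z)p_j-\zeta_z+\psi'\cdot(\zeta_x-\zeta_z).$$

They give $|\zeta|\le2|p|$. Moreover

$$(A(t)p)_j=h_j(z)(p_j-\zeta_z)+1_{j=r}\,(p_r-\zeta_x).$$

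Let $x^{\rm OU}$ be the stationary solution with $\psi$ removed. Then $x\le x^{\rm OU}$ and $z\ge0$. In fact $z(0)>0$ almost surely. Otherwise $\psi(x-z)$ would vanish throughout the past, forcing $x^{\rm OU}\le M_0$ at all negative times.

Fix $\ell>0$ and a smooth partition of unity $\omega_1,\dots,\omega_r$ on $\mathbb R/r\ell\mathbb Z$. Choose $z_*>0$ with $\mathbb P(z(0)<z_*)\le1/M_0$. Choose smooth $h_j$ with bounded derivatives such that

$$h_j(z)=\omega_j(-\log z)\qquad\text{for }z\ge z_*.$$

Fix $t_0>0$ and let $M_0\to\infty$. With probability tending to one, $z(0)\ge z_*$ and $x^{\rm OU}<M_0$ on $[-t_0,0]$. On this event $\psi=\psi'=0$ throughout the interval, $z\ge z_*$ there, and $-\log z$ increases at unit speed.

By stationarity, every weak limit of the law of $-\log z(0)$ modulo $r\ell$ is rotation invariant, hence uniform. On the same event,

$$\zeta_x(0)=p_r+O(e^{-t_0}|p|),\qquad\zeta_z(0)=\bar\zeta(-\log z(0))+O(e^{-t_0}|p|),$$

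where $\bar\zeta$ is the periodic solution of $\bar\zeta'=\sum_j\omega_jp_j-\bar\zeta$. Since $t_0$ is arbitrary,

$$r\ell\,(Ap)_j\longrightarrow\int_0^{r\ell}\omega_j(s)\,(p_j-\bar\zeta(s))\,ds.$$

Now let $\omega_j$ tend in $L^1$ to the indicator of $[(j-1)\ell,j\ell)$. The integral tends to the increment of the limiting $\bar\zeta$ over that interval, which is $p_j-p_{j-1}+O(e^{-\ell}|p|)$. Taking $\ell$ large makes $r\ell A$ arbitrarily close to $A^\circ$.

Fix such a cell. Add $\epsilon y$ to every coupling function and set $b_z^2=\epsilon$. Assumption 3.1 now holds. By (S2), (S3) and dominated convergence, the response converges to the previous one as $\epsilon\to0$.

Finally, add on the same terminals the mirror cell with couplings $-H_e(-y)$. It has the same response and the opposite mean terminal force, so the union is balanced. ∎

### Proof of Theorems 3.6 and 3.7

Given a large $\overline\kappa$, take the largest $k$ in Proposition 4.5 with $Ckr^k\le\log\overline\kappa$. Then $n,\kappa\le\overline\kappa$ and $r^k=(\log\overline\kappa)^{1-o(1)}$. Hence

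$$Q_{ee}/\widehat Q_{ee}=(\log\overline\kappa)^{\log\rho/\log r+o(1)}.\tag{5.7}$$

For Theorem 3.6, use the cells of Proposition 4.4(1) with $H_0=H$, $\beta=\overline\beta$ and a fixed small $\epsilon$. By (4.2), $\rho>1$ for $s>0$ and $\rho<1$ for $-1<s<0$. So (5.7) gives property 3 for a suitable $\alpha>0$. Property 2 follows from the last sentence of Proposition 4.5, since the lines of the cells have weight $1/\epsilon$ and pinned variance $O(\epsilon)$.

For Theorem 3.7, choose $r$ with $\log(r/4)/\log r>\alpha$. By Proposition 4.4(2), formula (4.2) and continuity of the gain, a positive multiple of the response of some balanced cell has gain $\rho>r/4$. Take $H_0(y)=y$ and $\beta=2$. This one cell fixes the four constants of Assumption 3.1 for all $k$, and (5.7) completes the proof. ∎

## 6. Conclusions

For couplings with slopes between two positive constants, the cycle-space bound of [1] persists with an explicit error logarithmic in the condition number. Nonlinearity alone, or unequal ratios alone, costs at most a constant factor. Together they can cost a power of $\log\kappa$, and no exponent below one is valid for all slope and ratio bounds.

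The exact exponent for prescribed slope and ratio bounds remains open. The examples use widely separated response times, and we have not determined the loss when all response times are equal.
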